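# The Price of an Output Bound: Quadratic Hardness of Exact Manifold Ranking Scores under the Orthogonal Vectors Conjecture

Claude

*Autonomous unpublished manuscript*

Manifold ranking (MR) orders the images of a database by solving a linear system on their nearest-neighbour graph. On $n$ images, exact methods take about $n^2$ time, and recent work has sought near-linear time with a bound on the output error. In this article, we determine what a high-precision bound costs on a word RAM. Assume the Orthogonal Vectors conjecture. Then, for each fixed $0<\beta\le1$, computing a *single* MR score to $b=n^\beta$ bits takes $(nb)^{1-o(1)}$ time, and computing it exactly takes $n^{2-o(1)}$ time. Both bounds are tight. They hold for randomized algorithms, for every fixed rational propagation parameter, and on graphs of bounded degree and bounded weights. They extend to one personalized PageRank value or one effective resistance in a sparse unweighted graph.

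Two further results concern the ranking. Under the directed cycle hypothesis, no index built in truly subquadratic time answers all top-2 queries of inverse-polynomial gap in truly sublinear time. Under a nondeterministic form of the Orthogonal Vectors conjecture, a zero-error algorithm needs $n^{2-o(1)}$ time for one top-2 query with no promised gap. The bounded-error case of this last problem remains open.

Additional Key Words and Phrases: Manifold ranking, personalized PageRank, Laplacian systems, fine-grained complexity

## 1 INTRODUCTION

Manifold ranking [25] retrieves images by spreading a query over a graph that links each image to its nearest neighbours. The amount received by an image is its *MR score*, and the images with the highest scores are returned.

### 1.1 Exact and Approximate Manifold Ranking

Power iteration gives every score to inverse-polynomial accuracy in near-linear time. Exact methods are much slower: *Mogul-E* [9] builds an index and has quadratic cost.

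Lin, Wei and Wong [15] asked for a method that needs no index, has an output bound, and is efficient. They proposed the random-walk algorithms *MCMR* and *MCMR+* and reported $O(n\log n)$ time for the exact top-$k$ search. Their bound for *MCMR+* contains a factor exponential in the number of refinement rounds, which they drop on experimental grounds [15, Section 5.6]. So the worst-case question remains: is quadratic time necessary for exact manifold ranking?

Input and output sizes give no reason to think so. The graph has $O(n)$ edges, one exact score has $\tilde O(n)$ bits, and the linear system has constant condition number.

### 1.2 Our Results

We prove conditional lower bounds that match the known upper bounds. The assumptions are stated in Section 2. Hypothesis 1 follows from the Orthogonal Vectors (OV) conjecture, and Hypothesis 2 concerns short cycles in sparse digraphs.

Table 1. Summary of Results

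| Task | Known upper bound | Lower bound | Assumption |
|---|---|---|---|
| One score to $b=n^\beta$ bits | $\tilde O(nb)$ | $(nb)^{1-o(1)}$ | Hypothesis 1 or 2 |
| One exact score | $\tilde O(n^2)$ | $n^{2-o(1)}$ | Hypothesis 1 or 2 |
| Top-2 query of gap $n^{-c(\epsilon)}$, after $O(n^{2-\epsilon})$ preprocessing | $\tilde O(n)$, no index | not $O(n^{1-\epsilon})$ | Hypothesis 2 |
| One top-2 query, no promised gap, zero error | $\tilde O(n^2)$ | $n^{2-o(1)}$ | Nondeterministic Hypothesis 1 |

Our contributions are the following.

- For $b=n^\beta$, each bit of a single score costs essentially one pass over the graph (Theorem 2). To our knowledge, no superlinear lower bound was known for a single score.
- The same holds for personalized PageRank (PPR) and effective resistance (Corollary 2). In this range of precision, the factor $\log(1/\text{error})$ in Laplacian solvers [19] is therefore necessary even when only one number is wanted.
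- An index built in truly subquadratic time cannot polynomially beat power iteration on all queries (Theorem 3). The quadratic cost of zero-error ranking is also optimal (Theorem 4). Both statements use the assumptions in Table 1.
- With no assumption, a truly subquadratic algorithm for one exact score gives one for testing singularity of sparse matrices over prime fields (Theorem 5).

We do not settle the bounded-error complexity of a single top-$k$ query with no promised gap, which is the setting of *MCMR+*. Our instances are worst-case and say nothing about its behaviour on real image data.

Section 2 gives the preliminaries and Section 3 reviews related work. Sections 4 and 5 present our two reductions. Section 6 derives the lower bounds, and Section 7 concludes.

## 2 PRELIMINARIES

We write $d$ for the number of nearest neighbours and keep $k$ for the number of answers. In the $d$-NN graph of feature vectors $\phi_v$, two nodes are adjacent if either is among the $d$ nearest neighbours of the other. The weight $A_{uv}$ of an edge is proportional to $\exp(-\|\phi_u-\phi_v\|^2/2\sigma^2)$.

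Let $C$ be the diagonal matrix of row sums of $A$, and let $W=C^{-1/2}AC^{-1/2}$. The MR scores for a query $q$ are $x_q=(1-\alpha)(I-\alpha W)^{-1}\mathbf e_q$. Equivalently,

$$x_q(v)=(1-\alpha)\sqrt{C_{qq}C_{vv}}\;Q_{qv},\qquad Q=(C-\alpha A)^{-1}.\tag{1}$$

Scaling all weights leaves the scores unchanged.

Throughout, we fix a rational $\alpha\in(0,1)$, an integer $d\ge7$ and a bandwidth $\sigma>0$. The input is the graph, with positive integer weights of $O(\log n)$ bits. Computing a score *exactly* means returning the rational number $Q_{qv}$. Time is measured on a word RAM with logarithmic word size, and $\tilde O$ hides polylogarithmic factors. Unless stated otherwise, algorithms may err with probability $1/3$.

**Definition 1 (Top-2 Search).** Given $q$, return the two nodes of highest score, where $q$ itself is eligible. The *gap* is the second highest score minus the third.

Any method that lists the top $k\ge2$ nodes in order solves this problem.

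The following upper bound is standard iterative refinement; see, e.g., [20].

**Proposition 1.** *All scores of one query can be computed deterministically to additive error $2^{-b}$ in $\tilde O(nb)$ time. They can be computed exactly and sorted in $\tilde O(n^2)$ time.*

*Proof.* Let $a$ be the denominator of $\alpha$. The matrix $K_0=a(C-\alpha A)$ is integral, and $\|K_0^{-1}\|_\infty\le1$. Given a polynomially bounded integer vector $r$, run $O(\log n)$ steps of power iteration with $O(\log n)$-bit numbers and round. This gives an integer vector $y$ with $\|y-2K_0^{-1}r\|_\infty\le1$.

The vector $r'=2r-K_0y$ satisfies $\|r'\|_\infty\le\|K_0\|_\infty$ and $K_0^{-1}r=(y+K_0^{-1}r')/2$. Starting from $r=\mathbf e_q$, each round therefore halves the error, and $b+O(\log n)$ rounds suffice.

The entries of $K_0^{-1}$ have the common denominator $\det K_0\le2^{O(n\log n)}$. Fast rational reconstruction recovers them from $O(n\log n)$ bits. The squared scores are rational and can be compared exactly. □

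We now state the assumptions. An instance of *pair counting* consists of strings $a_1,\dots,a_N,a'_1,\dots,a'_N\in\{0,1\}^D$ and a deterministic branching program on $2D$ bits with $L\ge D$ nodes. The task is to find the number of accepted pairs $(a_i,a'_j)$.

**Hypothesis 1.** There is no $\epsilon>0$ for which pair counting can be solved in time $N^{2-\epsilon}L^{O(1)}$.

Orthogonality has a branching program with $O(D)$ nodes. So Hypothesis 1 follows from the OV conjecture, which excludes time $N^{2-\epsilon}D^{O(1)}$ for detecting an orthogonal pair [10, 22]. By listing the assignments to each half of the variables, it also follows if satisfiability on $\nu$ variables cannot be decided in time $2^{(1-\epsilon)\nu}\operatorname{poly}(\text{size})$, either for CNF formulas of unbounded width or for branching programs [1].

*Nondeterministic Hypothesis 1* makes the same assertion about nondeterministic algorithms in which some branch outputs the count and no branch outputs a wrong count. It is in the spirit of [7]. It holds if the absence of an orthogonal pair has no certificates that can be checked deterministically in time $N^{2-\epsilon}D^{O(1)}$.

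**Hypothesis 2 (Directed Cycle Hypothesis [4]).** For every $\epsilon>0$ there is an $\ell$ such that a cycle of length $\ell$ in a digraph with $m$ arcs cannot be detected in time $O(m^{2-\epsilon})$.

## 3 RELATED WORK

**Lower Bounds for Graph Similarities.** Lower bounds for local linear solvers and PPR [5, 6, 13] count probes to the input, so they cannot exceed its size. Matrix–vector lower bounds [8] do not apply to algorithms that read the entries. Musco et al. [16] reduce triangle detection to spectral sums and to the computation of many effective resistances. Kyng and Zhang [14] prove hardness for classes of systems slightly more general than Laplacians. Our main bound concerns one entry of the inverse of a well-conditioned, diagonally dominant matrix.

**Fine-Grained Hypotheses.** Several standard hypotheses were recently refuted. They include those for 3SUM and all-pairs shortest paths [2] and the fixed-width Strong Exponential Time Hypothesis; see the overview in [18]. We use none of them. The refutation for fixed width is not known to extend to unbounded width [12], and we know of no refutation of Hypothesis 1 or 2. All our lower bounds come from explicit reductions, which remain valid whatever the status of the hypotheses.

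**Techniques.** Interpolating a list of strings by low-degree polynomials comes from Williams's Merlin–Arthur protocol [23]. Our use of a small representation of an almost commutative algebra is related to Włodarczyk's use of Clifford algebras [24]. Potechin and Shallit [17] use path lengths to match the two ends of a walk, in a reduction to unary automata. The double cover that removes signs is due to Gremban [11].

## 4 FIRST REDUCTION: FROM PAIRS TO A TRACE

**Challenge.** A sum over $N^2$ pairs is naturally the trace of a product of commuting matrices of order $N^2$. We can afford only order close to $N$.

### 4.1 Overview

The reduction has two phases. The *interpolation phase* writes the count, modulo a prime $p$, as one coefficient of a product of polynomials. The *compression phase* replaces the variables by small matrices that commute up to $p$th roots of unity. The resulting errors disappear modulo $p$. The output is an object of the following kind.

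**Definition 2 (Network).** A *signed digraph* has no loops or parallel arcs, has in-degrees and out-degrees at most 2, and has a sign $\pm1$ on each arc. The sign of a walk is the product of the signs of its arcs.

A *network of depth $\Lambda\ge2$* is an acyclic signed digraph with distinct inputs $s_1,\dots,s_R$ of in-degree 0 and outputs $t_1,\dots,t_R$ of out-degree 0, in which every input–output path has length $\Lambda$. Let $T_{ij}$ be the sum of the signs of the paths from $s_i$ to $t_j$, so $|T_{ij}|\le2^\Lambda$. The *trace* of the network is $\operatorname{tr}T$, and its *size* $S$ is its number of nodes.

Arcs are positive unless stated otherwise.

**Lemma 1.** *The following networks can be built in time near-linear in their size.*

*(a) For an integer $c$ with $|c|<2^w$, a network with $T=(c)$, size $O(w)$ and depth $3w+1$.*

*(b) For $R\times R$ integer matrices $B_1,\dots,B_\ell$ with $m$ nonzero entries in total, all below $2^w$ in absolute value, a network with $T=B_1\cdots B_\ell$, size $O((m+\ell R)(w+\log R))$ and depth $\ell(2\lceil\log_2R\rceil+3w+1)$.*

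*Proof.* (a) Take a path $o_0\to\dots\to o_{3w-1}$ with input $o_0$, and further nodes $c_0,\dots,c_w$. Join $c_{j-1}$ to $c_j$ by a diamond followed by an arc, which gives two paths of length 3. Add the arc $o_{3j-1}\to c_j$ if the $j$th most significant of the $w$ bits of $|c|$ is 1. By Horner's rule there are $|c|$ paths from $o_0$ to $c_w$, all of length $3w$. A final arc carries the sign of $c$.

(b) Consider one matrix. Give each row an outgoing binary tree of depth $\lceil\log_2R\rceil$ with one leaf per nonzero entry, and give each column an incoming tree of the same kind. Put the network from (a) between the two leaves of each entry. Then connect the $\ell$ resulting networks in series. □

### 4.2 The Interpolation Phase

Let $\#$ denote the number of accepted pairs. Fix a positive integer $\kappa$, put $g=\lceil N^{1/\kappa}\rceil$, and take a prime $p>Lg$. Choose distinct points $\xi_1,\dots,\xi_N$ in the grid $\{1,\dots,g\}^\kappa\subset\mathbb F_p^\kappa$. We use two tuples $\mathbf y,\mathbf z$ of $\kappa$ variables each.

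Number the nodes of the branching program in topological order. For a non-sink node $l$ and a bit $c$, let $U_l^c$ be the identity matrix of order $L$ with row $l$ replaced by the indicator of the $c$-successor of $l$.

If $l$ reads the first string, let $f_l(\mathbf y)$ be a polynomial over $\mathbb F_p$, of degree below $g$ in each variable, whose value at $\xi_i$ is the bit of $a_i$ read by $l$. If $l$ reads the second string, define $f_l(\mathbf z)$ from the strings $a'_j$ in the same way. Put

$$H_l=(1-f_l)U_l^0+f_lU_l^1,$$

and put $H_l=I$ for a sink.

Let $P(\mathbf y,\mathbf z)$ be the (start, accept) entry of $H_1\cdots H_L$. Then $P(\xi_i,\xi_j)$ is 1 if $(a_i,a'_j)$ is accepted and 0 otherwise. Moreover, $P$ has degree below $p$ in each variable.

For $\mathbf u\in\{0,\dots,p-1\}^\kappa$, define

$$\mu_{\mathbf u}=\sum_{i=1}^N\xi_i^{\mathbf u},\qquad \mu(\mathbf y)=\sum_{\mathbf u}\mu_{\mathbf u}\,\mathbf y^{(-\mathbf u)\bmod p}.$$

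We add the two factors $H_{L+1}=\mu(\mathbf y)I$ and $H_{L+2}=\mu(\mathbf z)\,\mathbf e_{\rm accept}\mathbf e_{\rm start}^{\top}$.

Each factor involves only $\mathbf y$ or only $\mathbf z$. We call it a $\mathbf y$-factor or a $\mathbf z$-factor accordingly, and count sinks as $\mathbf z$-factors. Let $H_{l,\mathbf u}$ be the coefficient of $H_l$ at exponent $\mathbf u$, regarded as an integer matrix with entries in $\{0,\dots,p-1\}$.

A tuple $(\mathbf u_1,\dots,\mathbf u_{L+2})$ is *balanced* if the exponents of the $\mathbf y$-factors sum to zero modulo $p$, and so do those of the $\mathbf z$-factors.

**Lemma 2.** $\displaystyle \#\equiv\sum_{\rm balanced}\operatorname{tr}\big(H_{1,\mathbf u_1}\cdots H_{L+2,\mathbf u_{L+2}}\big)\pmod p.$

*Proof.* Reduce all exponents modulo $p$. The right side is then the constant coefficient of

$$\operatorname{tr}(H_1\cdots H_{L+2})=\mu(\mathbf y)\mu(\mathbf z)P(\mathbf y,\mathbf z).$$

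Write $P=\sum P_{\mathbf u,\mathbf v}\mathbf y^{\mathbf u}\mathbf z^{\mathbf v}$. The exponents of $P$ are already below $p$, so this coefficient equals

$$\sum_{\mathbf u,\mathbf v}P_{\mathbf u,\mathbf v}\,\mu_{\mathbf u}\mu_{\mathbf v}=\sum_{i,j}P(\xi_i,\xi_j)=\#\quad\text{in }\mathbb F_p.\qquad\square$$

### 4.3 The Compression Phase

Let $\zeta$ be a primitive complex $p$th root of unity. On the space with basis $\{\mathbf e_{\mathbf r}:\mathbf r\in\mathbb F_p^\kappa\}$, define the shift and clock matrices

$$Y^{\mathbf u}\mathbf e_{\mathbf r}=\mathbf e_{\mathbf r+\mathbf u},\qquad Z^{\mathbf v}\mathbf e_{\mathbf r}=\zeta^{\mathbf v\cdot\mathbf r}\mathbf e_{\mathbf r}.$$

They satisfy

$$Z^{\mathbf v}Y^{\mathbf u}=\zeta^{\mathbf u\cdot\mathbf v}Y^{\mathbf u}Z^{\mathbf v},\qquad
\operatorname{tr}(Y^{\mathbf u}Z^{\mathbf v})=\begin{cases}p^\kappa&\text{if }\mathbf u=\mathbf v=0,\\0&\text{otherwise.}\end{cases}\tag{2}$$

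Put $\hat H_l=\sum_{\mathbf u}H_{l,\mathbf u}\otimes Y^{\mathbf u}$ for a $\mathbf y$-factor and $\hat H_l=\sum_{\mathbf u}H_{l,\mathbf u}\otimes Z^{\mathbf u}$ for a $\mathbf z$-factor. Both lists of strings now act on the same space of dimension $p^\kappa$. Let $\operatorname{Tr}$ denote the field trace from $\mathbb Q(\zeta)$ to $\mathbb Q$.

**Lemma 3.** *The number $p^{-\kappa}\operatorname{Tr}\big(\operatorname{tr}(\hat H_1\cdots\hat H_{L+2})\big)$ is an integer congruent to $-\#$ modulo $p$.*

*Proof.* Expand the product. In each term, use (2) to move all shifts to the left of all clocks, which multiplies the term by a power of $\zeta$. By (2) again, only balanced tuples contribute to the trace. Hence

$$\operatorname{tr}(\hat H_1\cdots\hat H_{L+2})=p^\kappa\sum_{\rm balanced}\zeta^{\,j(\mathbf u_1,\dots,\mathbf u_{L+2})}\operatorname{tr}\big(H_{1,\mathbf u_1}\cdots H_{L+2,\mathbf u_{L+2}}\big)$$

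for some integers $j(\cdot)$. The value $\operatorname{Tr}(\zeta^j)$ is $p-1$ if $p\mid j$ and $-1$ otherwise. In both cases it is $-1$ modulo $p$. Lemma 2 finishes the proof. □

### 4.4 Theoretical Analysis

**Theorem 1.** *Fix $\kappa$. Pair counting reduces deterministically to computing the traces of $2\kappa$ networks of depth $O(L\log(NL))$. Their sizes and the time of the reduction are at most $N^{1+3/\kappa}(L\log N)^{O(1)}$, where the constants depend on $\kappa$.*

*Proof.* Use the $2\kappa$ smallest primes above $Lg$. By Bertrand's postulate each is $O(LN^{1/\kappa})$. Their product exceeds $N^2$, so the residues determine $\#$. Fix one such prime $p$.

For a $\mathbf z$-factor, $\hat H_l$ is block diagonal with $p^\kappa$ blocks of order $L$. For a $\mathbf y$-factor, let $\Phi=(\zeta^{\mathbf r\cdot\mathbf r'})_{\mathbf r,\mathbf r'}$. Since $\Phi Y^{\mathbf u}=Z^{\mathbf u}\Phi$ and $\bar\Phi\Phi=p^\kappa I$, we have

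$$p^\kappa\hat H_l=(I\otimes\bar\Phi)\Big(\sum_{\mathbf u}H_{l,\mathbf u}\otimes Z^{\mathbf u}\Big)(I\otimes\Phi).$$

The matrix $\Phi$ is a Kronecker power of the Fourier matrix of order $p$. So it is a product of $\kappa$ matrices with $p$ nonzero entries per row.

Up to a known power of $p$, the product $\hat H_1\cdots\hat H_{L+2}$ is therefore a product of $O(L)$ matrices over $\mathbb Z[\zeta]$. Each has order $Lp^\kappa$ and at most $p$ nonzero entries per row. Each entry is a sum of at most $p^{\kappa+1}$ powers of $\zeta$.

Replace every entry by the integer matrix of multiplication by it in the basis $1,\zeta,\dots,\zeta^{p-2}$. This preserves products and turns $\operatorname{tr}$ into $\operatorname{Tr}\circ\operatorname{tr}$. We obtain $O(L)$ integer matrices with $O(L^2p^{\kappa+3})$ nonzero entries in total, each of absolute value at most $p^{\kappa+1}$. Lemma 1(b) gives the network, and Lemma 3 recovers $\#\bmod p$ from its trace.

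The polynomials $f_l$, the sums $\mu_{\mathbf u}$ and the diagonal blocks are all obtained by applying Kronecker powers of matrices of order at most $p$. Applying these one coordinate at a time takes $L^{O(1)}\tilde O(p^{\kappa+3})$ time. □

**Corollary 1.** *Assume Hypothesis 1 or 2, and let $\epsilon,\gamma>0$. No algorithm computes the trace of every network of size $S$ and depth at most $S^\gamma$ in time $O(S^{2-\epsilon})$.*

*Proof.* Suppose one does, with $\epsilon\le1$. Apply Theorem 1 with $\kappa>12/\epsilon$, and add isolated nodes until $S\ge\Lambda^{1/\gamma}$. This solves pair counting in time $N^{2-\epsilon/2}L^{O(1)}$, so Hypothesis 1 fails.

For Hypothesis 2 we use colour coding [3]. Colour the vertices at random with residues modulo $\ell$, keep the arcs that increase the colour by one, and let $B$ be the resulting adjacency matrix. Every closed walk of length $\ell$ is now a simple cycle. A given $\ell$-cycle survives with probability at least $\ell^{-\ell}$. By Lemma 1(b), $\operatorname{tr}B^\ell$ is the trace of a network of size $O(m\log m)$ and depth $O(\log m)$. So every fixed $\ell$ admits time $\tilde O(m^{2-\epsilon})$, and Hypothesis 2 fails too. □

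## 5 SECOND REDUCTION: FROM A TRACE TO MR SCORES

**Challenge.** A trace involves many start nodes, while a score involves one. Moreover, MR propagates along undirected edges with positive weights. Walks that turn back would corrupt any digits that we try to read from a score.

### 5.1 Overview

We first pack many diagonal entries into one directed walk sum. We then build a $d$-NN graph in which that sum, up to a known factor, is *exactly* the difference of two scores.

Fix an integer $h\ge3$. For a signed digraph with signed adjacency matrix $M$, define the *transfer*

$$\tau(s,t)=\big[(I-M/h)^{-1}\big]_{st}=\sum_{\text{walks from }s\text{ to }t}\text{sign}\cdot h^{-\text{length}}.$$

Out-degrees are at most 2, so the sum converges absolutely and $|\tau|\le3$. Distinct nodes $(s,t)$ form a *terminal pair* if $s$ has in-degree 0, $t$ has out-degree 0, and there is no arc from $s$ to $t$.

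### 5.2 Packing and Comparison

**Lemma 4 (Packing).** *Take a network of size $S$ and depth $\Lambda$, and a set $\mathcal I$ of $r$ of its indices. Put $\Lambda'=\Lambda+\lceil\log_2S\rceil+2$. Adding $O(r\Lambda')$ nodes yields a terminal pair with transfer $Xh^{-\rho}$, where $X$ is an integer and $\rho=O(r\Lambda')$ is known. From $X$, one can compute $\sum_{i\in\mathcal I}T_{ii}$ in $\tilde O(r\Lambda')$ time.*

*Proof.* Renumber $\mathcal I$ as $0,\dots,r-1$. Add a directed path that starts at a new node $s$, with an arc to $s_i$ from its node at distance $i\Lambda'$. Add a second path that ends at a new node $t$, with an arc from $t_j$ to its node at distance $(r-1-j)\Lambda'$ from $t$.

A path from $s$ to $t$ through $s_i$ and $t_j$ has length $\Lambda+2+(r-1+i-j)\Lambda'$. Put $\Delta=h^{\Lambda'}$ and $\rho=\Lambda+2+(2r-2)\Lambda'$. Then

$$X=h^\rho\,\tau(s,t)=\sum_{i,j}T_{ij}\Delta^{r-1-i+j}=\sum_{l=0}^{2r-2}c_l\Delta^l,$$

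where $|c_l|\le r2^\Lambda\le\Delta/4$ and $c_{r-1}=\sum_iT_{ii}$.

The terms with $l<r-1$ total less than $\Delta^{r-1}/2$ in absolute value. So round $X/\Delta^{r-1}$ to the nearest integer. Its residue of least absolute value modulo $\Delta$ is $c_{r-1}$. □

**Lemma 5 (Comparison).** *Let a terminal pair have transfer $Xh^{-\rho}$, with $X$ and $\rho\ge1$ integers. Let $\theta$ be an integer of $O(\rho)$ bits. Adding $O(\rho)$ nodes yields a terminal pair with transfer $(2X-2\theta-1)h^{-\rho'}$, where $\rho'=O(\rho)$. This can be done for several disjoint pairs at once.*

*Proof.* Join new nodes $s',t'$ by two branches. The first passes through the network of Lemma 1(a) for the number 2 and then through the old pair. The second passes through the network for $-(2\theta+1)$. Subdivide arcs so that the length $\rho'$ of the second branch equals $\rho$ plus the length added in the first. No walk from $s'$ to $t'$ can use the nodes added for another pair. □

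The new transfer is never zero, and it is positive exactly when $X>\theta$.

### 5.3 Embedding in a Nearest-Neighbour Graph

**Lemma 6 (Embedding).** *There is a constant $h_0=h_0(\alpha)$ such that the following holds for each fixed $h\ge h_0$. Given a signed digraph with $S$ nodes and some disjoint terminal pairs, one can build in near-linear time a $d$-NN graph with $n=(d+3)S$ nodes, maximum degree at most $d+2$, and integer weights bounded by a constant. Its feature vectors have dimension $O(\log^2n)$. For each given pair $(s,t)$, it has nodes $s^+,t^+,t^-$ such that:*

*(i) $x_{s^+}(t^+)-x_{s^+}(t^-)=\lambda\,\tau(s,t)$, where $\lambda\in[1-\alpha,2]$ is the square root of a known rational number;*

*(ii) for the query $s^+$, the node $s^+$ ranks first, and $t^+$ and $t^-$ rank strictly above all remaining nodes.*

*Proof.* **Removing directions.** Let $K=(hI-M)^\top(hI-M)$. Since $t$ has no outgoing arc, $(hI-M)^\top\mathbf e_t=h\mathbf e_t$. Hence

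$$(K^{-1})_{st}=\frac1h\big[(hI-M)^{-1}\big]_{st}=\frac{\tau(s,t)}{h^2}.\tag{3}$$

We have $h^2\le K_{vv}\le h^2+2$. An off-diagonal entry $K_{uv}$ can be nonzero only if $u$ and $v$ are joined by an arc or share an in-neighbour. So each row has at most six such entries, of total absolute value at most $4h+2\le5h$. The row of a terminal has at most four, and $K_{st}=0$ for a terminal pair.

**The graph.** Create nodes $v^+,v^-$ for each node $v$, and add three kinds of edges.

1. For $u\ne v$ with $K_{uv}<0$, add $u^+v^+$ and $u^-v^-$. For $K_{uv}>0$, add $u^+v^-$ and $u^-v^+$. Each has weight $|K_{uv}|/\alpha$.
2. For each given pair, add all four edges between $\{s^+,s^-\}$ and $\{t^+,t^-\}$, with weight $\omega=h^2/2-3h/\alpha$.
3. Give each $v$ its own clique of $d+1$ new nodes, with edge weights $h^4$. Join $v^+$ and $v^-$ to the same clique nodes, using just enough to make their degrees $d$. Give these edges equal weights, chosen so that $v^+$ and $v^-$ have weighted degree $K_{vv}$.

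Take $h>6/\alpha$, so that $\omega>0$. Before step 3, every $v^\pm$ has degree at most $6<d$ and weighted degree below $h^2$. Step 3 therefore uses positive weights.

**Proof of (i).** For a vector $y$ on the digraph, let $Jy$ equal $\pm y_v$ at $v^\pm$ and zero on the cliques. In $(C-\alpha A)Jy$, the edges of steps 2 and 3 contribute nothing through $A$. The diagonal and the edges of step 1 give $JKy$. Thus $(C-\alpha A)J=JK$, and so $QJ=JK^{-1}$.

Apply this to $\mathbf e_t$ and read the entry at $s^+$. By (3),

$$Q_{s^+t^+}-Q_{s^+t^-}=\tau(s,t)/h^2.\tag{4}$$

Now (1) gives (i), with $\lambda=(1-\alpha)\sqrt{K_{ss}K_{tt}}/h^2$.

**Proof of (ii).** Let $F=\{s^\pm,t^\pm\}$. Form $W_0$ from $W$ by zeroing the entries between $F$ and its complement, and setting the entries on the four edges inside $F$ to $1/2$. Then $\|W_0\|\le1$, because its blocks are a normalized 4-cycle and a principal submatrix of $W$.

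The entries inside $F$ change by $O(1/h)$. Each node of $F$ has weight at most $6h/\alpha+2$ leaving $F$, so

$$\sum_{u\in F,\,v\notin F}W_{uv}^2\le\sum_{u\in F,\,v\notin F}\frac{A_{uv}}{C_{uu}}=O(1/h).$$

Hence $\|W-W_0\|=O(h^{-1/2})$. By the resolvent identity, the scores for $W$ and $W_0$ differ by at most $\alpha\|W-W_0\|/(1-\alpha)$.

For $W_0$ and the query $s^+$, the scores of $s^+$, of each $t^\pm$, and of $s^-$ are respectively

$$\frac{2-\alpha^2}{2(1+\alpha)}>\frac{\alpha}{2(1+\alpha)}>\frac{\alpha^2}{2(1+\alpha)}.$$

All other scores are zero. So (ii) holds once $h$ is large enough in terms of $\alpha$.

**Feature vectors.** The weights come from a fixed finite set of positive rationals. Scale them to integers that are at least 2.

Attach an auxiliary loop to every node, and call the edges and loops *items*. Colour the items greedily with $O(1)$ colours, so that distinct items at equal or adjacent nodes get different colours. Give each colour its own block of coordinates.

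Give each item $e$ a unit vector $\psi_e$ in the block of its colour, with pairwise inner products at most a small constant $\eta$. Normalized indicator vectors of the graphs of distinct polynomials of degree $O(\log n)$, over a prime field of size $O(\eta^{-1}\log n)$, have this property. Their dimension is $O(\log^2n)$.

Let $\phi_v=\sum_{e\ni v}c_e\psi_e$, where $c_e=\sigma\sqrt{\ln A_e}$ for an edge. Choose the loop coefficients so that all $\phi_v$ have the same constant norm. For an edge $uv$, we have $\langle\phi_u,\phi_v\rangle=\sigma^2\ln A_{uv}$, so its heat-kernel weight is proportional to $A_{uv}$. For a non-edge the inner product is $O(\eta)$, which is below $\sigma^2\ln2$ for small $\eta$.

The $d$ nearest neighbours of $v^\pm$ are therefore its $d$ graph neighbours. Those of a clique node are the other nodes of its clique, because $h^4>K_{vv}$. So our graph is exactly the $d$-NN graph of these vectors. □

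## 6 THE LOWER BOUNDS

All results on MR below hold already for the graphs of Lemma 6.

### 6.1 One Score

**Theorem 2.** *Assume Hypothesis 1 or 2, and fix $\beta\in(0,1]$ and $\epsilon>0$. No algorithm, given the graph and nodes $q,v$, computes $x_q(v)$ to additive error $2^{-b}$, where $b=\lceil n^\beta\rceil$, in time $O((nb)^{1-\epsilon})$. No algorithm computes $x_q(v)$ exactly in time $O(n^{2-\epsilon})$.*

*Proof.* Suppose the first algorithm exists. We may assume $\epsilon\le\beta/2$, so that $(1+\beta)(1-\epsilon)\ge1$. Put $\gamma=\epsilon/4$, and take a network of size $S$ and depth at most $S^\gamma$.

Split its indices into $O(S/r)$ groups of at most $r=\lceil S^{\beta-2\gamma}\rceil$ indices. Apply Lemmas 4 and 6 to each group. Since $r\Lambda'=O(S^{\beta-\gamma})$, the resulting graph has $n=\Theta(S)$ nodes, and $\rho=o(n^\beta)$.

By Lemma 6(i), two scores to $b$ bits determine the integer $X$ when $S$ is large. Lemma 4 then gives the group's part of the trace. Repeating each call $O(\log S)$ times and taking medians makes all calls correct with high probability.

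The total time, including the construction of the graphs, is

$$\tilde O\big(S^{1-\beta+2\gamma}\cdot S^{(1+\beta)(1-\epsilon)}\big)=\tilde O(S^{2-\epsilon/2}).$$

This contradicts Corollary 1. An exact score gives $n$ bits in $\tilde O(n)$ further time, so the second claim follows from the case $\beta=1$. □

**Corollary 2.** *Under the same assumption, both bounds hold for one PPR value with continuation probability $\alpha$ in an unweighted undirected graph of bounded degree. They also hold for one effective resistance in an unweighted graph with $O(n)$ edges.*

*Proof.* The PPR value from $q$ to $v$ is $(1-\alpha)Q_{qv}C_{vv}$. Let $w_{\max}=O(1)$ be the largest weight. Replace each node by $w_{\max}$ copies, and each edge of weight $w$ by a $w$-regular bipartite graph. The new random walk projects onto the old one. So each old PPR value is a sum of $w_{\max}$ new values.

For resistance, give each edge conductance $\alpha A_{uv}$, and join every $v$ to a new node $o$ with conductance $(1-\alpha)C_{vv}$. The Laplacian with $o$ deleted is $C-\alpha A$, so

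$$2Q_{qv}=R_{\rm eff}(q,o)+R_{\rm eff}(v,o)-R_{\rm eff}(q,v).$$

Scale the conductances to integers, and replace an edge of conductance $c$ by $2c$ paths of length 2.

Both transformations increase the size by a constant factor and lose $O(1)$ bits. This is harmless, because the proof of Theorem 2 needs only $o(n^\beta)$ bits. □

### 6.2 Top-2 Search with an Index

**Theorem 3.** *Fix $\epsilon\in(0,1)$, and consider methods with preprocessing time $O(n^{2-\epsilon})$ and query time $O(n^{1-\epsilon})$.*

*(a) Under Hypothesis 1, for any fixed $\delta>0$, no such method answers every top-2 query of gap at least $2^{-n^\delta}$.*

*(b) Under Hypothesis 2, there is a constant $c$ such that no such method answers every top-2 query of gap at least $n^{-c}$.*

*Proof.* In a network, each $(s_i,t_i)$ is a terminal pair with transfer $T_{ii}h^{-\Lambda}$. We find all the $T_{ii}$ by simultaneous binary search, in $O(\Lambda)$ rounds.

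In one round, apply Lemma 5 to every pair with its current threshold $\theta_i$, and then apply Lemma 6. The graph has $S\le n=O(S\Lambda)$ nodes. The top-2 answer for the $i$th new pair contains $t^+$ if $T_{ii}>\theta_i$, and contains $t^-$ otherwise. Its gap is at least $(1-\alpha)h^{-O(\Lambda)}$.

Build $O(\log S)$ independent indexes, ask all $R\le n$ queries of each, and take majorities. Over all rounds, the trace is found in time $\tilde O(\Lambda(S\Lambda)^{2-\epsilon})$.

For (a), take $\Lambda\le S^\gamma$ with $\gamma<\min(\delta,\epsilon/6)$. The gap promise holds for large $S$, and the time contradicts Corollary 1.

For (b), let $\ell$ be the length that Hypothesis 2 provides for $\epsilon/2$. The networks in the proof of Corollary 1 have size $O(m\log m)$ and depth $O(\log m)$. So the gaps are at least $n^{-c}$ for a constant $c$, and an $\ell$-cycle is detected in time $\tilde O(m^{2-\epsilon})$, a contradiction. □

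### 6.3 One Top-2 Query without a Gap

**Theorem 4.** *Assume Nondeterministic Hypothesis 1, and fix $\epsilon>0$. No deterministic or zero-error randomized algorithm answers one top-2 query in expected time $O(n^{2-\epsilon})$. This holds even if the gap is promised to be nonzero.*

*Proof.* Suppose such an algorithm exists, with $\epsilon\le1$. Apply Theorem 1 with $\kappa>12/\epsilon$. For each network, apply Lemma 4 to all its indices. The resulting integer $X$ satisfies $|X|\le3h^\rho$.

Guess an integer $X'$ in this range. By Lemmas 5 and 6, one top-2 query of nonzero gap tests whether $X>X'-1$, and a second tests whether $X>X'$. Continue only if the answers are yes and no, that is, only if $X=X'$.

If the algorithm is randomized, guess its random bits, and abandon the branch after twice the expected time bound. Some branch finishes, and no finished run is wrong.

Every surviving branch knows $X$ for each network, hence all the traces, hence the count. The guesses for $X$ and the graphs have size $N^{1+3/\kappa}(L\log N)^{O(1)}$. So the time is $N^{2-\epsilon/2}L^{O(1)}$, a contradiction. □

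For a bounded-error algorithm, this argument gives only a certificate with a randomized verifier. Such certificates are known for OV [23], so the argument yields no lower bound in that case.

### 6.4 A Reduction from Sparse Linear Algebra

Wiedemann's algorithm [21] tests singularity of a sparse matrix over a finite field in about quadratic time. Improving on Proposition 1 for even one exact score would improve on that algorithm as well.

**Theorem 5.** *Suppose one exact score can be computed in time $O(n^{2-\epsilon})$, where $0<\epsilon\le1$. Then, for every prime $p$, singularity of a square matrix over $\mathbb F_p$ with $m$ nonzero entries can be tested with bounded error in time $\tilde O((m\log p)^{2-\epsilon})$.*

*Proof.* Let the matrix $B$ have order $R$. We may assume $R\le m$, since otherwise it has a zero row. Choose $h\in\{h_0,h_0+1\}$ not divisible by $p$. Let $\Lambda$ be the depth that Lemma 1(b) gives for one matrix of order $R+1$ with entries in $[0,p)$.

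Let $B'\equiv h^\Lambda(I-B)\pmod p$ have entries in $[0,p)$, and draw $u,v\in\{0,1\}^R$ uniformly. Build the network for

$$\begin{pmatrix}B'&v\\u^\top&0\end{pmatrix},$$

and merge $t_i$ with $s_i$ for each $i\le R$. The remaining terminal pair has transfer

$$\tau=h^{-2\Lambda}\,u^\top\hat B^{-1}v,\qquad \hat B=I-h^{-\Lambda}B'.$$

By (4), two exact scores give $\tau$.

Call a rational number *$p$-integral* if $p$ does not divide its denominator. The matrix $\hat B$ is $p$-integral and reduces to $B$ modulo $p$. If $B$ is nonsingular, then $\hat B^{-1}$ is $p$-integral, and so is $\tau$.

If $B$ is singular, then $\hat B^{-1}$ is not $p$-integral. Take the least $j\ge1$ for which $p^j\hat B^{-1}$ is. This matrix is nonzero modulo $p$, so $u^\top(p^j\hat B^{-1})v$ is nonzero modulo $p$ with probability at least $1/4$. In that event $\tau$ is not $p$-integral. A constant number of trials, with the score computations amplified by majority, distinguishes the two cases. □

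## 7 CONCLUSION

Under the OV conjecture or the directed cycle hypothesis, one MR score to $b=n^\beta$ bits costs essentially as much as all $n$ scores to that precision, and one exact score costs $n^{2-o(1)}$ time. Power iteration with iterative refinement is therefore optimal for these tasks, up to subpolynomial factors. The same reductions give conditional lower bounds for indexes and for zero-error ranking. It remains open whether a bounded-error algorithm can answer a single top-$k$ query in truly subquadratic time when no gap is promised.
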